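# Bid Ladders for Bidding the Cloud under I.I.D. Prices, and the Exact Worst-Case Loss of a Single Bid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud user can divide a job between a reliable on-demand instance and a cheaper spot instance that needs time to recover after each interruption. Zhang, Ghosh and Aggarwal optimized a fixed split and a single bid, for i.i.d. spot prices with a decreasing density and a deadline met in expectation. We optimize over all adaptive strategies, for any known i.i.d. price distribution bounded by the on-demand price.

If recovery takes $\rho$ slots, an explicit ladder of $\lceil\rho\rceil+1$ bids is optimal up to the cost of $2\lceil\rho\rceil+1$ on-demand slots. Meeting a deadline of $n$ slots with probability one costs $O(\sqrt n+\rho)$ more, uniformly in the distribution. This premium is exactly $\kappa\ln n+O(1)$, with an explicit $\kappa$, when the job fills a fixed fraction of the deadline, pausing is worthwhile, and the density is positive and smooth at the bids.

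For jobs shorter than their deadline and $\rho<1$, we also find the worst-case factor lost by the best single bid. It is $1/(1-\rho)$ in general, and $1+\rho^2/(4(1-\rho^2))$ for nonincreasing densities starting at zero.

**Index Terms:** cloud pricing, spot instance, adaptive bidding, recovery time, hard deadline.

## I. Introduction

Many batch computations are run on rented machines and have to finish by a given time. Their cost depends on which contracts the user buys and on when the user is willing to wait.

### A. Cloud Pricing Schemes

An on-demand instance has a fixed price and is always available. A spot instance runs only while the user's bid covers a fluctuating spot price. A *one-time request* ends at its first interruption. A *persistent request* (PR) restarts when the price falls, and the user pays for the time spent recovering.

### B. Research Challenges and Contributions

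Our starting point is the work of Zhang, Ghosh and Aggarwal [1]. Their Propositions 1–4 give the best fixed split and bid for one-time requests with an expected guarantee (OTR-EG) and for persistent requests. These results have three restrictions: the price density decreases, the bid never changes, and the deadline holds only on average.

Recovery makes the last two restrictions hard to remove. Losing a slot reduces the value of the following slots, so the slots cannot be priced separately. We keep the assumption of [1] that prices are i.i.d., have a known distribution, and do not exceed the on-demand price. Our contributions are as follows.

- **Adaptive portfolios.** For persistent requests, Proposition 2 removes all three restrictions. It gives the optimal cost, and explicit strategies, up to additive errors that do not depend on the distribution.
- **The premium for a hard deadline.** Proposition 3 determines this premium up to $O(1)$. It assumes a fixed load below one, a market in which pausing pays, and local smoothness of the distribution.
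- **The loss of a single bid.** For jobs shorter than their deadline, Proposition 4 gives the exact worst-case ratio between the best single bid and the adaptive optimum, for three classes of distributions. The ratio is unbounded once recovery takes a full slot.
- **One-time requests.** Proposition 1 solves OTR-EG for every distribution when the job is at least as long as a deadline of three or more slots. It extends and corrects [1, Proposition 1].

### C. Related Literature

**Static bids.** Zheng et al. [2] derived single bids for both request types, and [1] added deadlines and on-demand instances. Wang, Hsieh and Chou [3] study static bids under a hard deadline through a Markov chain model.

**Dynamic bids.** Zafer, Song and Lee [4] obtain bids for a job with a deadline by dynamic programming. Tang et al. [5] formulate bidding as a constrained Markov decision process and solve it by linear programming. The papers [6], [7] treat hard deadlines with fixed prices and uncertain availability. To our knowledge, none of these works gives the explicit cost estimates or the ratios proved here. Our lower bound in Proposition 2 uses standard Lagrangian duality for constrained decision processes [8].

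**Switching costs.** Separate thresholds for entering and staying are a classical idea [9]. Lechowicz et al. [10] use them for adversarial prices and a monetary switching fee. In our problem a restart consumes time, so its cost depends on the deadline.

**Logarithmic losses.** Losses of order $\ln n$ are known for online knapsack, multisecretary and pricing problems [11]–[14]. From this literature, especially [12], [13], we take the idea of steering so that the remaining work per remaining slot is a martingale. Those problems have no recovery state. We handle that state and match the constant in the upper and lower bounds.

Section II gives the model, Section III the results, and Section IV examples. Section V concludes. The proofs are in the appendices.

## II. System Model

Time is measured in slots. A job has execution time $w>0$, integer deadline $n\ge1$ and recovery time $\rho>0$. These are $t_e,t_s,t_r$ in [1]. The *load* is $x=w/n$. The job can be divided between one on-demand instance and one spot instance, which run in parallel. The on-demand instance does up to one unit of work per slot, at price $\bar\pi$ per unit.

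The spot prices $\pi_1,\pi_2,\dots$ are i.i.d. with a known distribution function $F$ on $[0,\bar\pi]$. Table I lists the associated quantities.

**Table I. Price notation**

| Symbol | Definition |
|---|---|
| $\ell,\ h,\ \mu$ | lowest and highest point of the support, and the mean |
| $Q$ | quantile function of $F$ |
| $G(\theta),\ M(\theta)$ | $\int_0^\theta Q$, and $G(\theta)/\theta$ |
| $H(p)$ | $\mathbb E(p-\pi_1)^+$ |

A bid at *level* $\theta\in[0,1]$ wins the cheapest fraction $\theta$ of prices, and its expected payment is $G(\theta)$. It is the bid $Q(\theta)$, with a coin to settle ties if $F$ has an atom there. Level 1 always wins. We use the standard inequality

$$G(\theta)+H(p)\ge p\theta,\quad\text{with equality iff } F(p-)\le\theta\le F(p).\tag{1}$$

Under a persistent request, the first $\rho$ time units of each run of won slots are spent recovering. Won slots are billed in full. Let $k=\lceil\rho\rceil$. The *state* $S_t$ is the number of consecutive wins just before slot $t$, capped at $k$, so $S_1=0$. A loss leads to state 0. A win in state $s$ leads to $s^+=\min(s+1,k)$ and yields work $e_s$, where

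$$e_s=0\quad(s<k-1),\qquad e_{k-1}=k-\rho,\qquad e_k=1.$$

For $\rho\le1$ this is the recovery accounting of [1]. For $\rho>1$ it differs, because [1] charges a full recovery time even if the recovery is itself interrupted.

**Definition 1.** An *adaptive strategy* chooses the level and the on-demand work in each slot as a possibly random function of the past. It buys nothing after the slot $T$ in which the total work reaches $w$. Let $V_E$ be the infimum of the expected cost subject to $\mathbb ET\le n$. Let $V_H$ be the infimum subject to $T\le n$ almost surely.

## III. User Bidding Strategies

### A. OTR-EG

Let $z$ be the work assigned to the spot instance. Problem (P1) of [1] is to minimize $\bar\pi(w-z)+zM(\theta)$ over $\theta\in(0,1]$ and $z$, subject to

$$z(1-\theta)\le1,\qquad z\le n+1-1/\theta,\qquad (w-n)^+\le z\le w.$$

**Proposition 1.** *Let $F$ be arbitrary, $n\ge3$ and $n\le w\le2n$. Put*

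$$\theta_+=\tfrac12\Big(1+\sqrt{1-\tfrac4{n+1}}\Big),\qquad \theta_{\min}=\max\Big\{\theta_+,\frac1{2n+1-w}\Big\},$$

$$\psi(\theta)=M(\theta)+(n+1-1/\theta)H(Q(\theta)).$$

*Then (P1) is solved by*

$$\theta^*=\sup\big(\{\theta_{\min}\}\cup\{\theta\in[\theta_{\min},1]:\psi(\theta)\le\bar\pi\}\big),\qquad z^*=n+1-1/\theta^*.$$

*Proof.* See Appendix A.

Besides dropping the density assumption, this repairs two points in [1, Proposition 1]. The terms printed there as $2npF(p)-np$ should be $(n+1)pF(p)-p$. Also, the bound $\theta\ge1/(2n+1-w)$ is needed when $w$ is close to $2n$.

### B. PR: Bid Ladders

**Definition 2.** The *ladder* with entry bid $p_0\in[\ell,\bar\pi]$ consists of the bids $p_0\le\dots\le p_k$ defined by

$$e_sp_{s+1}+(1-e_s)H(p_{s+1})=p_s+(1-e_s)H(p_0),\qquad0\le s<k.\tag{2}$$

Its parameters are $g=H(p_0)$ and $\lambda=p_k-H(p_k)+g$.

The left side of (2) is continuous, strictly increasing and unbounded in $p_{s+1}\ge\ell$. At $p_{s+1}=p_s$ it is at most $p_s$. So the ladder is well defined, and each bid is continuous and increasing in $p_0$.

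Call the market *flat* if the ladder with $p_0=\ell$ has $p_k\ge h$, and *volatile* otherwise. For $\rho\le1$, the market is flat exactly when $h-\ell\le\rho\mu$.

Suppose that level $\theta_s$ is used in state $s$. The stationary law $\nu$ of the state and the work rate $W$ are

$$\nu_s\propto(1-\theta_k)\prod_{j<s}\theta_j\quad(s<k),\qquad\nu_k\propto\prod_{j<k}\theta_j,\qquad W(\boldsymbol\theta)=\sum_s\nu_s\theta_se_s.$$

**Lemma 1.** *Let the market be volatile and $0<x<1$. There are a ladder and levels $0<\theta_0\le\dots\le\theta_k<1$ such that $F(p_s-)\le\theta_s\le F(p_s)$ and $W(\boldsymbol\theta)=x$. For any such choice,*

$$\lambda x-g=\sum_s\nu_sG(\theta_s),$$

*and no level vector with work rate $x$ has a smaller stationary cost per slot.*

*Proof.* See Appendix B.

We call such a ladder *balanced*. It is found by a one-dimensional search. Define $C(x)=\lambda x-g$, choosing the ladder as follows.

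| Case | Ladder | $C(x)$ |
|---|---|---|
| $x\ge1$ | $p_0=\bar\pi$ | $\mu+\bar\pi(x-1)$ |
| $x<1$, flat market | $p_0=\ell$ | $\mu x$ |
| $x<1$, volatile market | balanced | $\sum_s\nu_sG(\theta_s)$ |

**Proposition 2.** *For every $F$ on $[0,\bar\pi]$, every $\rho>0$, and all $n,w$ with $0<w\le2n-\rho$,*

$$nC(x)\le V_E\le nC(x)+(2k+1)\bar\pi,$$

$$nC(x)\le V_H\le nC(x)+\big(\tfrac12\sqrt n+3k+3\big)\bar\pi.$$

*If $x\ge1$ or the market is flat, then also $V_H\le nC(x)+(2k+1)\bar\pi$, and bidding at level 1 throughout achieves this bound.*

*Proof.* See Appendix C.

In the volatile case with $x<1$, the user bids at level $\theta_s$ in state $s$. The bid therefore rises as more recovery time has been paid for. To meet a hard deadline, the user switches to level 1 when the slack runs out.

These hard-deadline strategies buy no on-demand work if $w\le n-\rho$. Thus the advice of [1] to avoid on-demand instances for short jobs holds for every distribution, up to the stated errors.

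### C. PR: The Premium for a Hard Deadline

For a balanced ladder, put

$$v_0=\frac x{\theta_0},\qquad v_s=\frac{x+v_{s-1}}{\theta_s}\quad(0<s<k),\qquad v_k=v_{k-1}+1-e_{k-1}.\tag{3}$$

The number $v_s$ measures the present and future work gained by winning a slot in state $s$.

**Proposition 3.** *Fix $F$, $\bar\pi$, $\rho$ and $x\in(0,1)$. Suppose that the market is volatile and that a balanced ladder satisfies*

$$F(p_s+y)=\theta_s+f_sy+O(y^2)\quad(y\to0),\qquad f_s>0,\quad0\le s\le k.\tag{4}$$

*Put $\sigma^2=\sum_s\nu_sv_s^2\theta_s(1-\theta_s)$ and $J=\sum_s\nu_sv_s^2f_s$. Then, for $w=nx$ and $n\to\infty$,*

$$V_H=nC(x)+\kappa\ln n+O(1),\qquad\kappa=\frac{\sigma^2}{2J}.$$

*Proof.* See Appendix D, where (13) gives a bidding rule that attains this cost.

Condition (4) holds whenever $F$ has a positive Lipschitz density near each bid. Under the hypotheses of Proposition 3, it follows that $V_H-V_E=\kappa\ln n+O(1)$.

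### D. PR: The Loss of a Single Bid

Write $W(\theta)$ for the work rate of the constant level $\theta$. For $0<x<1$, the best fixed split and single bid cost, per slot of the deadline,

$$\Phi(x)=\min\{yG(\theta)+\bar\pi(x-yW(\theta)):\ \theta,y\in[0,1],\ yW(\theta)\le x\}.$$

Here $y$ is the fraction of the deadline spent in the spot market.

For $\rho\le1$ we have $W(\theta)=\theta(1-\rho+\rho\theta)$. Then $n\Phi(x)$ is the value of problem (P3) of [1] without its side constraint $\rho(1-\theta)<1/2$. That constraint has no effect for $\rho\le1/2$, and otherwise can only raise the value.

**Proposition 4.** *Let $0<x<1$.*

*(a) We have $\Phi(x)\ge C(x)$. The inequality is strict if the market is volatile and $F$ is continuous and strictly increasing on $[\ell,h]$, with no atom at $\ell$.*

*(b) Let $0<\rho<1$, and put*

$$\Gamma_0=1+\frac{\rho^2}{4(1-\rho^2)},\qquad\Gamma_1=\frac12\Big(1+\frac1{\sqrt{1-\rho}}\Big).$$

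*For each class below, the table gives the smallest $\Gamma$ such that $\Phi(x)\le\Gamma C(x)$ for all $F$ in the class, all $\bar\pi\ge h$ and all $x\in(0,1)$.*

| Class of distributions | $\Gamma$ |
|---|---|
| all | $1/(1-\rho)$ |
| nonincreasing density on $[\ell,h]$ | $\max\{\Gamma_0,\Gamma_1\}$ |
| nonincreasing density on $[0,h]$ | $\Gamma_0$ |

*(c) If $\rho\ge1$, then $\Phi(x)/C(x)$ is unbounded in $x$, even for uniform prices on $[0,1]$.*

*Proof.* See Appendix E.

Under the conditions for strictness in (a), a single bid loses an amount linear in $n$. For large $n$, a ladder that always meets the deadline is then cheaper than the best single bid that meets it only on average.

## IV. Numerical Studies

Take uniform prices on $[0,1]$, with $\bar\pi=1$, $\rho=1/2$ and $x=13/32$. The balanced ladder is $(p_0,p_1)=(3/8,5/8)$. Proposition 3 gives

$$V_H=\tfrac{17}{128}\,n+\tfrac{15}{128}\ln n+O(1).$$

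The single bid prescribed in [1] is $(\sqrt{17}-2)/4$. It costs $(21-4\sqrt{17})n/32$, which is about 6.1% above the leading term.

Table II evaluates Proposition 4(b). Its first two rows correspond to the recovery times of 10 s and 50 s used in [1] with five-minute slots. A single bid is nearly optimal when recovery is very short, and can be costly when recovery fills much of a slot.

**Table II. Worst-case ratio of a single bid**

| $\rho$ | Nonincreasing density, $\ell=0$ | Nonincreasing density | All |
|---|---|---|---|
| 1/30 | 1.0003 | 1.0085 | 1.0345 |
| 1/6 | 1.0071 | 1.0477 | 1.2 |
| 1/2 | 1.0833 | 1.2071 | 2 |
| 9/10 | 2.0658 | 2.0811 | 10 |

## V. Conclusions and Future Work

For bounded i.i.d. prices, a ladder determined by one scalar is optimal among adaptive strategies, up to a constant, when the deadline holds in expectation. We bounded the premium for a hard deadline for every distribution, found it up to $O(1)$ in the regular case, and determined the worst-case loss of a single bid.

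We have not treated correlated prices, unknown distributions, or the one-time requests with penalties of [1]. These remain natural directions.

## Appendix A. Proof of Proposition 1

We maximize the saving $(z/\theta)(\bar\pi\theta-G(\theta))$. Its second factor is nonnegative and nondecreasing in $\theta$.

Adding the first constraint to $\theta$ times the second gives $z\le(n+1)\theta$. Since $(n+1)\theta_+(1-\theta_+)=1$, both constraints are tight at $\theta_+$ and $z_+=(n+1)\theta_+$. In particular, $z_+\le n\le w$. Suppose that $(\theta,z)$ is feasible and $\theta\le\theta_+$. Then $z_+\ge z\ge w-n$, so $(\theta_+,z_+)$ is feasible and saves at least as much.

For $\theta\ge\theta_+$, the second constraint implies the first. The best choice is then $z=n+1-1/\theta$, which is feasible exactly when $\theta\ge\theta_{\min}$. By (1), $M'(\theta)=H(Q(\theta))/\theta^2$ almost everywhere. The saving is thus absolutely continuous with derivative $(\bar\pi-\psi(\theta))/\theta^2$. Since $\psi$ is nondecreasing on $[\theta_{\min},1]$, the saving is largest at $\theta^*$. ∎

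## Appendix B. Proof of Lemma 1

**Identities for any ladder.** Put $d_s=H(p_s)-g$, so that $0=d_0\le\dots\le d_k$. Equation (2) and the definition of $\lambda$ give

$$p_s=\lambda e_s+d_{s^+},\qquad0\le s\le k.\tag{5}$$

Also, $\lambda=\mathbb E\min(p_k,\pi_1)+H(p_0)$ lies in $[0,\bar\pi]$, because $H(p_0)\le\bar\pi-\mu$.

Define $\Delta_s(\theta)=G(\theta)-p_s\theta+H(p_s)$, which is nonnegative by (1). Let $\boldsymbol\theta'$ be any level vector, with stationary law $\nu'$. Stationarity gives $\sum_s\nu'_s\theta'_sd_{s^+}=\sum_s\nu'_sd_s$. Hence (5) yields

$$\sum_s\nu'_sG(\theta'_s)=\lambda W(\boldsymbol\theta')-g+\sum_s\nu'_s\Delta_s(\theta'_s).\tag{6}$$

A balanced ladder has $\Delta_s(\theta_s)=0$. So (6) proves both assertions about cost.

**Existence.** The function $W$ is continuous on nondecreasing level vectors with $\theta_0>0$ or $\theta_k<1$. Let $\boldsymbol\theta(a)=(F(p_s))_s$ for the ladder with entry bid $a$. This vector is right-continuous in $a$. Its first coordinate is positive for $a>\ell$. Its last coordinate is below 1 for $a=\ell$, since the market is volatile. Moreover, $W(\boldsymbol\theta(h))=1$.

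Let $a^*=\inf\{a\in[\ell,h]:W(\boldsymbol\theta(a))\ge x\}$. Then $W(\boldsymbol\theta(a^*))\ge x$. If $a^*>\ell$, let $\boldsymbol\theta^-$ be the left limit at $a^*$. If $a^*=\ell$, let $\boldsymbol\theta^-$ be $\boldsymbol\theta(\ell)$ with its first coordinate replaced by 0. In both cases $W(\boldsymbol\theta^-)\le x$.

Along the segment from $\boldsymbol\theta^-$ to $\boldsymbol\theta(a^*)$, the vectors are nondecreasing and satisfy $F(p_s-)\le\theta_s\le F(p_s)$, and $W$ is continuous. Some point of the segment therefore has $W=x$. At that point $\theta_0>0$ and $\theta_k<1$, since otherwise $W$ would be 0 or 1. ∎

## Appendix C. Proof of Proposition 2

Let $\vartheta_t$ be the level used in slot $t$, and let $A_t$ indicate a win. Put $m_t=n-t+1$. Let $R_t$ be $w$ minus the spot work done before slot $t$, and let $Y$ be the total on-demand work.

**Lower bound.** By (5), the bounded variable

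$$\pi_tA_t-\lambda e_{S_t}A_t+g+d_{S_t}-d_{S_{t+1}}$$

has conditional mean $\Delta_{S_t}(\vartheta_t)$ given the past. So every integrable stopping time $N$ satisfies

$$\mathbb E\sum_{t\le N}\pi_tA_t-nC(x)=\mathbb E\Big[-\lambda R_{N+1}+g(n-N)+d_{S_{N+1}}+\sum_{t\le N}\Delta_{S_t}(\vartheta_t)\Big].\tag{7}$$

Take $N=T$ and add the on-demand cost. Since $Y\ge R_{T+1}^+$, we have $\bar\pi Y\ge\lambda R_{T+1}$. Therefore $nC(x)\le V_E\le V_H$.

**Flat markets, and loads $x\ge1$.** Use level 1 and take $Y=(w-(n-\rho)^+)^+\le n$. The job finishes by slot $n$. For $x\ge1$, the cost is at most $\mu n+\bar\pi(w-n+\rho)$. For $x<1$, it is at most $\mu(w+\rho+1)+\rho\bar\pi$. Both are at most $nC(x)+(2k+1)\bar\pi$.

From now on the market is volatile, $x<1$, and the ladder is balanced.

**A work identity.** Under the levels $\theta_s$ the state chain is irreducible. So each function $\phi$ on the states has a unique Poisson solution $\hat\phi$, defined by

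$$\hat\phi(0)=0,\qquad\hat\phi(s)-\theta_s\hat\phi(s^+)=\phi(s)-\sum_j\nu_j\phi(j).\tag{8}$$

Let $\eta$ be the solution for $\phi(s)=\theta_se_s$. The numbers $v_s=e_s+\eta_{s^+}$ satisfy $\theta_sv_s=x+\eta_s$. They therefore obey (3), so the notation is consistent. It follows that

$$0<v_0\le\dots\le v_k,\qquad\eta_s\le v_k,\qquad(1-\theta_k)v_k=1-x.$$

Since $x\le\theta_k$, we also have $v_k\ge1$ and $\eta_k\ge0$. Put $D_t=R_t-xm_t-\eta_{S_t}$. Under any strategy,

$$D_1=0,\qquad D_{t+1}-D_t=-v_{S_t}(A_t-\theta_{S_t}).\tag{9}$$

**Expected deadline.** If $w\le k+1$, run the whole job on demand. Otherwise run $k+1$ units on demand, and use level 1 for the first $k$ slots. Then follow the ladder until the further spot work $B$ reaches $w-k-1$, say in slot $N$.

We have $T\le N$, $\mathbb EN<\infty$ and $B<w-k$. The ladder phase starts and ends in state $k$. Summing (9) over this phase gives $\mathbb EB=x\,\mathbb E(N-k)$. Hence $\mathbb EN\le k+(w-k)/x\le n$.

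By the calculation leading to (7), the expected cost of this phase is

$$\lambda\mathbb EB-g\,\mathbb E(N-k)=C(x)\,\mathbb E(N-k)\le nC(x).$$

Everything else costs at most $(2k+1)\bar\pi$. Stopping at $T$ can only reduce the cost.

**Hard deadline.** We first show that

$$(g/x)\,v_k\le p_k\le\bar\pi.\tag{10}$$

The second inequality follows from $F(p_k-)<1$. For the first, we prove $(g/x)v_s\le p_s$ by induction, using $\theta_sp_s\ge H(p_s)$.

- For $s=0$, we have $(g/x)v_0=H(p_0)/\theta_0\le p_0$.
- For $0<s<k$, we have $\theta_sp_s\ge g+p_{s-1}\ge(g/x)(x+v_{s-1})=(g/x)\theta_sv_s$.
- For $s=k$, use $p_k-p_{k-1}=\lambda(v_k-v_{k-1})$ and $\lambda\ge g/x$. The latter holds because $C(x)\ge0$.

Now follow the ladder while $0<R_t\le m_t-k-1$. Let $\tau\le n$ be the first slot in which this fails, and write $R,m,S,D$ for the values at $\tau$. If $R>0$, finish at level 1, with on-demand work $(R-(m-\rho)^+)^+$. Since $R\le m$, this amount is at most $\min(m,\rho)$, and the deadline is met.

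By (7), the expected excess over $nC(x)$ is the mean of

$$\Xi=(\text{conditional expected cost from slot }\tau\text{ on})-\lambda R+gm+d_S.$$

If $R\le0$, then $R>-1$ and $S=k$, and $xm=R-\eta_k-D\le|D|$. By (10),

$$\Xi\le\lambda+d_k+gm\le\bar\pi(1+|D|/v_k).$$

If $R>0$, then $R>m-k-1$. Note that $\mu-\lambda+g=\mathbb E(\pi_1-p_k)^+\le(1-\theta_k)\bar\pi$. Hence

$$\Xi\le\mu m+k\bar\pi-\lambda(m-k-1)+gm+d_k\le\bar\pi\big((1-\theta_k)m+2k+1\big).$$

In this case $D\ge(1-x)m-k-1-v_k$. Dividing by $v_k\ge1$ gives $(1-\theta_k)m\le|D|/v_k+k+2$.

In both cases $\Xi\le\bar\pi(|D|/v_k+3k+3)$. Up to time $\tau$, the process $D_t$ is a martingale whose increments have conditional variance at most $v_k^2/4$. Therefore $\mathbb E|D|\le v_k\sqrt n/2$. ∎

## Appendix D. Proof of Proposition 3

We keep the notation of Appendix C and put $\delta_t=\vartheta_t-\theta_{S_t}$. After the job finishes, the level is 0. All implicit constants are independent of $n$ and of the strategy.

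By (4), $Q(\theta_s+\delta)=p_s+\delta/f_s+O(\delta^2)$. Also, $H(p_s+y)=H(p_s)+\theta_sy+f_sy^2/2+O(|y|^3)$. Integrating the first expansion, and using the second in (1), gives for bounded $y$

$$\Delta_s(\theta_s+\delta)=\frac{\delta^2}{2f_s}+O(|\delta|^3),\qquad\Delta_s(\theta_s+\delta)-y\delta\ge-\frac{f_sy^2}2-O(|y|^3).\tag{11}$$

Both bounds on $V_H$ rest on the following lemma.

**Lemma 2.** *Fix $\varepsilon>0$ and an integer $m_0\ge1$, and let $n>m_0$. Let $Z$ be a process with $Z_1=0$, frozen from the first slot $\tau$ at which $|Z_\tau|>\varepsilon$ or $m_\tau=m_0$. Suppose that for $t<\tau$,*

$$Z_{t+1}-Z_t=-\gamma_t(A_t-\vartheta_t),\qquad\gamma_t=\frac{v_{S_t}}{m_t}\big(1+O(|Z_t|+1/m_t)\big),$$

*where $\gamma_t$ is known before slot $t$. Put $b_t=Z_t^2+1/m_t$ and $\mathcal E=\mathbb E\sum_{t<\tau}|\delta_t|b_t$. Then $\mathbb Em_\tau=O(1)$ and $\mathbb E\sum_{t\le n}b_t^{3/2}=O(1)$. Moreover,*

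$$\begin{aligned}\mathbb E\sum_{t<\tau}\frac{v_{S_t}^2\vartheta_t(1-\vartheta_t)}{m_t}&=\sigma^2\ln n+O(1+\mathcal E),\\ \mathbb E\sum_{t<\tau}v_{S_t}^2f_{S_t}Z_t^2&=J\sigma^2\ln n+O(1+\mathcal E).\end{aligned}\tag{12}$$

*Proof.* The process $Z$ is a bounded martingale with increments $O(1/m_t)$, and $\sum_{j<t}m_j^{-2}\le1/m_t$. The Azuma–Hoeffding inequality gives $\mathbb P(|Z_t|>y)\le2e^{-cm_ty^2}$ for some $c>0$. Hence $\mathbb Eb_t^{3/2}=O(m_t^{-3/2})$, which is summable. For $m_t>m_0$, the event $\tau\le t$ implies $|Z_t|>\varepsilon$. Hence $\mathbb Em_\tau=O(1)$.

Let $\phi$ be a function on the states, with stationary mean $\bar\phi$. By (8),

$$\phi(S_t)-\bar\phi=\mathbb E\big[\hat\phi(S_t)-\hat\phi(S_{t+1})\mid\text{past}\big]+\delta_t\hat\phi(S_t^+).$$

Take the weights $\omega_t=1/m_t$ or $\omega_t=Z_t^2$. They are bounded, and for $t<\tau$ they satisfy $\omega_t\le b_t$ and $|\omega_{t+1}-\omega_t|=O(b_t^{3/2})$. Summation by parts gives

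$$\mathbb E\sum_{t<\tau}\omega_t\phi(S_t)=\bar\phi\;\mathbb E\sum_{t<\tau}\omega_t+O(1+\mathcal E).$$

For the first line of (12), take $\omega_t=1/m_t$ and $\phi(s)=v_s^2\theta_s(1-\theta_s)$. Replacing $\theta_{S_t}$ by $\vartheta_t$ changes the sum by $O(\mathcal E)$. Also, $\sum_{t<\tau}1/m_t=\ln n+O(m_\tau)$.

For the second line, orthogonality of martingale increments gives

$$\mathbb E\sum_{t<\tau}Z_t^2=\sum_{t\le n}\mathbb EZ_t^2+O(1)=\mathbb E\sum_{t<\tau}(m_t-1)\gamma_t^2\vartheta_t(1-\vartheta_t)+O(1).$$

Since $(m_t-1)\gamma_t^2=v_{S_t}^2/m_t+O(b_t^{3/2})$, this equals $\sigma^2\ln n+O(1+\mathcal E)$. Now take $\omega_t=Z_t^2$ and $\phi(s)=v_s^2f_s$. ∎

**Lower bound.** By (4), $F(p_k)=\theta_k<1$, so $\lambda\le p_k<\bar\pi$. Consider any strategy that meets the hard deadline. Let $X$ be its expected cost minus $nC(x)$. We have $Y\ge R_{n+1}^+$ and $R_{n+1}>-1$. So (7), with $N=n$, gives

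$$X\ge\mathbb E\sum_{t\le n}\Delta_{S_t}(\vartheta_t)+(\bar\pi-\lambda)\,\mathbb E|D_{n+1}|-O(1).$$

Define $Z$ as in Lemma 2 with $\gamma_t=v_{S_t}/m_t$. Choose $\varepsilon$ and $m_0$ so that $\varepsilon+v_k/m_0\le J(\bar\pi-\lambda)$. Then

$$(\bar\pi-\lambda)|D_{n+1}|\ge Z_{n+1}D_{n+1}/J.$$

By (9), $D_{n+1}=-\sum_tv_{S_t}(A_t-\vartheta_t)-\sum_tv_{S_t}\delta_t$. The martingale property gives

$$\mathbb E[Z_{n+1}D_{n+1}]=\mathbb E\sum_{t<\tau}\frac{v_{S_t}^2\vartheta_t(1-\vartheta_t)}{m_t}-\mathbb E\sum_{t\le n}Z_tv_{S_t}\delta_t.$$

The terms with $t\ge\tau$ contribute $O(\mathbb Em_\tau)=O(1)$.

Put $y_t=v_{S_t}Z_t/J$. By (12), the first sum above, divided by $J$, is $2\kappa\ln n+O(1+\mathcal E)$. Also by (12), $\mathbb E\sum_{t<\tau}f_{S_t}y_t^2/2=\kappa\ln n+O(1+\mathcal E)$. So there is a constant $K$ such that

$$X\ge\kappa\ln n-K+\mathbb E\sum_{t<\tau}\Big[\Delta_{S_t}(\vartheta_t)-y_t\delta_t-K|\delta_t|b_t+\tfrac12f_{S_t}y_t^2\Big].$$

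Apply the inequality in (11) with $y=y_t+Kb_t\operatorname{sign}\delta_t$. Since $y_t=O(b_t^{1/2})$ and $b_t$ is bounded, each bracket is at least $-O(b_t^{3/2})$. Lemma 2 now gives $X\ge\kappa\ln n-O(1)$.

**Upper bound.** Let $\zeta$ solve (8) for $\phi(s)=v_s^2f_s/J$. Then $1+\zeta_s-\theta_s\zeta_{s^+}=v_s^2f_s/J$. Put $Z_t=D_t/(m_t+\zeta_{S_t})$, stopped and frozen as in Lemma 2.

In a slot $t<\tau$, write $s=S_t$, $m=m_t$, $Z=Z_t$ and $\zeta^+=\zeta_{s^+}$. Bid at level

$$\vartheta_t=\frac{(m-1+\zeta^+)\,\tilde\theta}{m-1+\zeta^+\tilde\theta},\qquad\text{where}\quad\tilde\theta=\theta_s+\frac{v_s^2f_s\,Z}{J(v_s+\zeta^+Z)}.\tag{13}$$

From slot $\tau$ on, use level 1 until the job finishes. Buy no on-demand work. If $\varepsilon$ is small and $m_0$ is large, all denominators are positive and $\tilde\theta,\vartheta_t\in(0,1)$.

By (9) and the equation for $\zeta$,

$$Z_{t+1}-Z_t=\frac{-v_s(A_t-\theta_s)+Z(1+\zeta_s-\zeta^+A_t)}{m-1+\zeta^+A_t}=-\frac{(v_s+\zeta^+Z)(A_t-\tilde\theta)}{m-1+\zeta^+A_t}.$$

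The level (13) makes the conditional mean of this increment zero. The increment is therefore $-\gamma_t(A_t-\vartheta_t)$, with

$$\gamma_t=(v_s+\zeta^+Z)\Big(\frac{\tilde\theta}{m-1}+\frac{1-\tilde\theta}{m-1+\zeta^+}\Big).$$

Thus Lemma 2 applies.

To check the deadline, take $\varepsilon\le\min(x,1-x)/4$. For large $m_0$ and all $t\le\tau$, we have $|Z_t|\le2\varepsilon$ and

$$R_t=xm_t+\eta_{S_t}+Z_t(m_t+\zeta_{S_t})\in(0,\,m_t-k].$$

So the job is unfinished at $\tau$, and level 1 then finishes it on time.

Finally, for $t<\tau$ we have $\delta_t=v_sf_sZ_t/J+O(b_t)=O(b_t^{1/2})$. Hence $\mathcal E=O(1)$, and (11) gives

$$\Delta_{S_t}(\vartheta_t)=\frac{v_{S_t}^2f_{S_t}Z_t^2}{2J^2}+O(b_t^{3/2}).$$

By (12), these terms have expected sum $\kappa\ln n+O(1)$. The slots from $\tau$ on add $O(\mathbb Em_\tau)=O(1)$. Since $-1<R_{n+1}\le0$, identity (7) gives $X=\kappa\ln n+O(1)$. ∎

## Appendix E. Proof of Proposition 4

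**Part (a).** Let $\nu'$ be the stationary law for the constant level $\theta$. By (6), the objective defining $\Phi(x)$ exceeds $C(x)$ by

$$(\bar\pi-\lambda)(x-yW(\theta))+(1-y)g+y\sum_s\nu'_s\Delta_s(\theta)\ge0.$$

Under the additional hypotheses, $\ell<p_0\le p_k<h$. Hence $g>0$ and $0<\lambda<\bar\pi$. By (5), $p_{k-1}<p_k$, so $F(p_{k-1})<F(p_k)$. Equality would force $y=1$ and $W(\theta)=x$, so that every $\nu'_s$ is positive. Then (1) would give $\theta=F(p_s)$ for all $s$, a contradiction. The minimum defining $\Phi$ is attained, so the inequality is strict.

**Part (b): upper bounds.** In a flat market, the choice $\theta=1$, $y=x$ gives $\Phi=C$. So assume that the market is volatile.

Consider two levels $0<\alpha\le\beta<1$ with work rate $x$. Let $S$ have their stationary law, and let $\Theta$ equal $\alpha$ if $S=0$ and $\beta$ if $S=1$. Then

$$\nu_0\alpha=\nu_1(1-\beta),\qquad\mathbb E\Theta=\nu_1,\qquad x=\nu_1(1-\rho+\rho\beta).$$

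For $c\in[0,1]$, put $L_c=1-\rho+\rho c+\rho S>0$. Expanding the right side below gives

$$x-W(c)=\mathbb E[L_c(\Theta-c)].\tag{14}$$

Let $u\in(0,1)$ solve $W(u)=x$, and write $L=L_u$. Then $u=\mathbb E[L\Theta]/\mathbb EL$ and $\Phi(x)\le G(u)$. Also $u\ge\nu_1$, because $\nu_1\le\beta$ implies $W(\nu_1)\le x$.

Now take the balanced levels, so that $C(x)=\mathbb EG(\Theta)$.

*Arbitrary distributions.* The function $G$ is convex and nonnegative. By Jensen's inequality,

$$G(u)\le\frac{\mathbb E[LG(\Theta)]}{\mathbb EL}\le\frac{1+\rho u}{1-\rho+\rho u}\,C(x)\le\frac{C(x)}{1-\rho}.$$

*Nonincreasing densities.* Here $Q$ is convex and nondecreasing, with $Q(0)=\ell$. Thus $G(\theta)=\ell\theta+G_0(\theta)$, where

$$G_0(\theta)=\int\big((\theta-c)^+\big)^2\,d\Lambda(c)$$

for a nonnegative measure $\Lambda$. By Minkowski's inequality, $\sqrt{G_0}$ is convex. Jensen's inequality and then the Cauchy–Schwarz inequality give

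$$G_0(u)\le\frac{\mathbb EL^2}{(\mathbb EL)^2}\,\mathbb EG_0(\Theta).$$

Since $u\ge\nu_1$,

$$(\mathbb EL)^2\ge\big((1-\rho)\nu_0+(1+\rho)\nu_1\big)^2\ge4(1-\rho^2)\nu_0\nu_1.$$

As $\operatorname{Var}L=\rho^2\nu_0\nu_1$, we obtain

$$G_0(u)\le\Gamma_0\,\mathbb EG_0(\Theta).\tag{15}$$

This proves the bound for $\ell=0$.

For general $\ell$, put $r=\sqrt{1-\rho}$. The identity

$$(1+r)(1-\rho+\rho\beta^2)-2r(1-\rho+\rho\beta)=(1-r)\big(r-(1+r)\beta\big)^2$$

shows that

$$\frac{1-\rho+\rho\beta}{1-\rho+\rho\beta^2}\le\Gamma_1,\quad\text{with equality at }\beta=\frac r{1+r}.\tag{16}$$

If $u\ge\beta^2$, then $u/\mathbb E\Theta=(1-\rho+\rho\beta)/(1-\rho+\rho u)\le\Gamma_1$. Together with (15), this gives $G(u)\le\max\{\Gamma_0,\Gamma_1\}\,C(x)$.

If $u<\beta^2$, use the single level $\beta^2$ with $y=x/W(\beta^2)$. The function $M(\theta)=\int_0^1Q(c\theta)\,dc$ is convex and nondecreasing. So $M(\beta^2)\le(1-\beta)M(\alpha)+\beta M(\beta)$. Hence

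$$\Phi(x)\le\frac{xM(\beta^2)}{1-\rho+\rho\beta^2}\le\Gamma_1\nu_1\big[(1-\beta)M(\alpha)+\beta M(\beta)\big]=\Gamma_1C(x).$$

**Part (b): sharpness.** In each example we choose two levels and let $x$ be their work rate. Then $C(x)\le\mathbb EG(\Theta)$ by (6). We take $\bar\pi=h/(1-\rho)$, which gives

$$\Phi(x)=x\min_{\theta\ge u}\frac{G(\theta)}{W(\theta)}.\tag{17}$$

To see (17), note that the objective is affine in $y$, so only the extreme values of $y$ matter. For $\theta\le u$, the value at $y=1$ is $G(\theta)+\bar\pi(W(u)-W(\theta))$. This is at least $G(u)$, because $\bar\pi W'\ge h$. The choice $y=0$ has the same value as $\theta=0$. For $\theta\ge u$, the other extreme is $y=x/W(\theta)$.

*The constant $1/(1-\rho)$.* Let the price be 0 with probability $c\in(0,1)$ and 1 otherwise, so that $G(\theta)=(\theta-c)^+$. Take $\alpha=c$ and $\beta=c+\varepsilon$. Then $C(x)\le\nu_1\varepsilon$, and (14) gives $x-W(c)=\nu_1(1+\rho c)\varepsilon$.

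The function $G/W$ vanishes at $c$, increases just to the right of $c$, and is bounded away from zero further on. So for small $\varepsilon$ the minimum in (17) is at $u$. As $\varepsilon\to0$,

$$\Phi(x)=u-c\sim\frac{\nu_1(1+\rho c)\,\varepsilon}{1-\rho+2\rho c}.$$

Letting $c\to0$ afterwards shows that $\Gamma\ge1/(1-\rho)$.

*The constant $\Gamma_0$.* Let $c=(1-\rho)/2$ and $Q(\theta)=(\theta-c)^+$. Here $G/W$ is nondecreasing, because $G/\theta^2$ is nondecreasing and $W/\theta^2$ is decreasing. Choose the levels so that $\Theta=c+\varepsilon L_c$. Then $C(x)\le\varepsilon^2\mathbb EL_c^2/2$, and $x-W(c)=\varepsilon\mathbb EL_c^2$ by (14). By (17), $\Phi(x)=(u-c)^2/2$.

As $\varepsilon\to0$, we have $\nu_1\to c$ and $\mathbb EL_c\to W'(c)=1-\rho^2$. Therefore

$$\frac{\Phi(x)}{C(x)}\ge\frac{\mathbb EL_c^2}{(\mathbb EL_c)^2}+o(1)\longrightarrow1+\frac{\rho^2c(1-c)}{(1-\rho^2)^2}=\Gamma_0.$$

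This distribution has an atom at 0. Replacing $Q(\theta)$ by $Q(\theta)+\varepsilon^3\theta$ gives a nonincreasing density with $\ell=0$. The change cannot lower (17), and it raises $\mathbb EG(\Theta)$ by at most $\varepsilon^3$. The limiting lower bound is thus unchanged.

*The constant $\Gamma_1$.* Take uniform prices on $[1-\rho,1+\rho]$. Then $G=W$, so $\Phi(x)=x$. Put $\beta=r/(1+r)$ and let $\alpha\to0$. By (16),

$$\frac{\mathbb EG(\Theta)}x=\frac{(1-\beta)M(\alpha)+\beta M(\beta)}{1-\rho+\rho\beta}\longrightarrow\frac{1-\rho+\rho\beta^2}{1-\rho+\rho\beta}=\frac1{\Gamma_1}.$$

**Part (c).** For $\rho\ge1$ we have $e_0=0$, so $W(\theta)\le\theta^2$. For uniform prices on $[0,1]$, we have $G(\theta)=\theta^2/2$ and $\bar\pi\ge1$. Hence $\Phi(x)\ge x/2$.

The ladder with $p_0=0$ is identically zero. So the market is volatile, and $p_k\to0$ as $p_0\to0$. For small $p_0>0$, the ladder with levels $\theta_s=p_s$ is balanced for its own work rate $x\in(0,1)$. Then $0<C(x)\le\lambda x\le p_kx$, and

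$$\frac{\Phi(x)}{C(x)}\ge\frac1{2p_k}\longrightarrow\infty.\qquad∎$$
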